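\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\off}{\operatorname{off}}

\title{Refined Mean Field Approximations of Every Order for Stable Heterogeneous Systems: Exponential Accuracy at All Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ heterogeneous objects and a finite time horizon, Allmeier and Gast proved that mean field approximation has an error $O(1/n)$, which one refinement reduces to $O(1/n^2)$. In this paper, we carry the refinement to every order and to the infinite horizon. We consider objects with finitely many states that interact in groups of bounded size. Their rates obey a bound involving an effective size $N$. This size is $n$ in the fully connected model, and it is the maximal degree for normalized pairwise interactions on a graph, however large $n$ is. Suppose that the mean field ODE has a globally attracting and exponentially stable fixed point, with constants independent of the size (conservation laws that are evenly spread over the objects are allowed). We show that the refinement of order $m$ then approximates the law of each object within $m!\,(C/N)^{m+1}$, at all times and in steady state. Taking $m$ proportional to $N$ gives an error $e^{-\Omega(N)}$. An example shows that both bounds are optimal up to their constants. Without stability, the bound holds at time $t$ with $Ce^{Ct}$ in place of $C$. We verify the assumptions for list-based caches with comparable popularities and list sizes, for the two-choice model with finite buffers and comparable server speeds, and for network epidemics with external infections.
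\end{abstract}

\section{Introduction}

A Markov chain made of $n$ interacting objects has exponentially many states, and mean field approximation replaces it by an ordinary differential equation (ODE) of manageable size. It is a standard way to evaluate caches \cite{GVH15}, load balancers \cite{Mitz} and epidemics \cite{KR}. For identical objects its error is of order $1/n$ \cite{Gast17,Ying16}. Correction terms reduce this error, in the transient regime and, when the ODE is stable, in steady state \cite{GVH17,GBT}.

When all objects are different, the dimension of the ODE grows with $n$ and these results no longer apply. Allmeier and Gast \cite{AG} proved that the mean field approximation $v_0$ and its first correction $v_1$ nevertheless satisfy $\Prob(S_k(t)=s)=v_0+v_1+O(1/n^2)$, where $S_k(t)$ is the state of object $k$. Their constant grows exponentially with $t$, and each pair of objects must interact at rate $O(1/n)$. They leave two questions open: a bound in steady state, and a proof that the next correction gives an error $O(1/n^3)$.

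In this paper, we answer both questions with one estimate. We assume that the transitions involving any given $c$ objects have total rate $O(N^{1-c})$. This holds with $N=n$ in \cite{AG}, and it also holds on graphs of degree $N$ with arbitrarily many vertices. If the ODE is globally exponentially stable with constants independent of the size, in the sense of Assumption (S) below, then
\[
 \sup_{0\le t\le\infty}\Big|\Prob(S_k(t)=s)-\sum_{j=0}^m v_j\Big|\le m!\,\Big(\frac CN\Big)^{m+1}\qquad\text{for every } m\ge0 .
\]
The constant $C$ does not depend on $m$, $n$ or $N$, and the interactions need not be weak. The best choice of $m$ gives an error $e^{-\Omega(N)}$. Neither this rate nor the factor $m!$ can be improved, except through the constants. Without stability, the same bound holds at time $t$ with $Ce^{Ct}$ in place of $C$, and its cases $m=0,1$ with $N=n$ are the theorems of \cite{AG}.

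The difficulty is that a jump changes some coordinates by $1$, so the Taylor expansion of the generator contains no small parameter. It is accurate for another reason: the derivatives of the flow put little mass on tuples of indices in which an object is repeated. We introduce a tensor norm that measures this, and that replaces the case analysis of \cite{AG} by two inequalities valid at every order. We then show that stability gives one exponentially decaying matrix that dominates the linearized flow along all trajectories at once.

We apply the result to the two models studied in \cite{AG}, when their parameters are bounded above and below, and to an epidemic with external infections on a sparse network.

\paragraph*{Roadmap} Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:model} presents the model. The theorems are stated in Section~\ref{sec:main}, applied in Section~\ref{sec:appli} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes. The estimates on derivatives are in the appendix.

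\section{Related Work}\label{sec:related}

\paragraph*{Generators and expansions}
We compare generators as in \cite{KLY,Ying16,Gast17}. From \cite{AG} we take the representation by indicators and the idea of defining corrections through a system with many copies of each object. These corrections are those of the system size expansion \cite{vK}, whose first two orders are justified for homogeneous populations in \cite{GVH17,GBT}. Writing them as sums over diagrams is also a known device \cite{TFGP}.

For exchangeable particles, expansions of arbitrary order on a finite horizon are proved in \cite{PP,CST,HR}, and our recursion for the corrections is of the same kind as that of \cite{CST}. Bounds that are uniform in time are obtained at first order in \cite{DT,CH}, and at higher order for Brownian particles with small interactions in \cite{BD}. These works do not cover heterogeneous objects.

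\paragraph*{Heterogeneous systems in steady state}
The closest results are those of Ying \cite{Ying26a,Ying26b}, for objects that interact only through a population average of fixed dimension. The first paper bounds the mean square error of the occupancy measure by $O(1/n)$. The second shows that the refined approximation of weighted occupancies has an error $O(n^{-3/2})$. Besides stability, it assumes bounds on two derivatives of the flow and a contracting coupling of the chain. For the models considered here, we need neither of these assumptions, and the first refinement has an error $O(n^{-2})$ for each single object. Ying's rates need not be polynomial, so neither class of models contains the other.

\paragraph*{Networks}
Keliger and R\'ath \cite{KR} prove that, on a finite horizon, the error of mean field approximation is at most of the order of the inverse degree. They let one object jump at a time and, within that class, ask less of the rates than we do. They remark that the method of \cite{AG} does not appear to extend to sparse graphs. Our tensor norm provides such an extension. Other results at first order are \cite{AG24} for graphons and \cite{LYZ} for diffusions.

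\section{The Heterogeneous Population Model}\label{sec:model}

\subsection{Interaction Model}

There are $n$ objects, and object $k$ has a state $S_k(t)$ in a finite set $\calS$. The system is a continuous time Markov chain described by a finite family of transitions. A transition $a$ involves a nonempty set $A_a$ of at most $d$ distinct objects. When each $k\in A_a$ is in a prescribed state $s_{a,k}$, these objects move together to prescribed states $s'_{a,k}$ at rate $r_a$. Some of them may keep their state. We assume throughout that there are $\Lambda\ge1$ and $N\ge1$ such that
\begin{equation}\tag{A}\label{A}
 \sum_{a:\,A_a\supseteq B}r_a\le\Lambda N^{1-|B|}\qquad\text{for every nonempty set $B$ of objects.}
\end{equation}

In \cite{AG}, each transition of an ordered tuple of $c\le d$ objects has rate at most $\bar r/(cn^{c-1})$. At most $n^{c-|B|}$ sets of size $c$ contain $B$, so \eqref{A} holds with $N=n$ and $\Lambda=\max(1,d!\,|\calS|^{2d}\bar r)$. Condition \eqref{A} also holds on a graph of maximal degree $N$ if each vertex has unilateral transitions of total rate $O(1)$ and each edge has transitions of total rate $O(1/N)$.

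\subsection{State Representation}

Let $\calI=\{1,\dots,n\}\times\calS$, and write $o(z)=k$ for the object of an index $z=(k,s)$. As in \cite{AG}, we set $X_{k,s}(t)=\mathbf 1_{\{S_k(t)=s\}}$. The process $X$ lives in the set $\calX$ of vertices of
\[
 \Delta=\Big\{x\in[0,1]^{\calI}:\ \sum_s x_{k,s}=1\text{ for all }k\Big\}.
\]
Let $(e_z)$ be the canonical basis of $\R^\calI$ and $I_a=\{(k,s_{a,k}):k\in A_a\}$. The generator of $X$ is
\[
 \calL F(x)=\sum_a\beta_a(x)\big(F(x+\ell_a)-F(x)\big),\qquad
 \beta_a(x)=r_a\prod_{z\in I_a}x_z,\qquad
 \ell_a=\sum_{k\in A_a}\big(e_{k,s'_{a,k}}-e_{k,s_{a,k}}\big).
\]
We fix $q\ge1$ distinct objects $k_1,\dots,k_q$ and states $s_1,\dots,s_q$, and we let $g(x)=x_{k_1,s_1}\cdots x_{k_q,s_q}$. The quantity to approximate is
\[
 \E_x\,g(X(t))=\Prob\big(S_{k_1}(t)=s_1,\dots,S_{k_q}(t)=s_q\mid X(0)=x\big).
\]
The case studied in \cite{AG} is $q=1$.

\subsection{Main Notations}

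We write $D^pF(x)[u^p]$ for the $p$-th derivative of $F$ in $x$, applied to $p$ copies of the vector $u$. The norms $\|u\|_1\le\|u\|_2\le\|u\|_\infty$ on $\R^\calI$ are taken with respect to the uniform \emph{probability} on $\calI$. For a matrix $G$ indexed by $\calI$, we set
\[
 \row(G)=\max_z\sum_{z'}|G_{z,z'}|,\qquad
 \off(G)=\max_{z,\ l\ne o(z)}\sum_s|G_{z,(l,s)}|,\qquad
 \|G\|_*=\row(G)+N\off(G).
\]
A bound on $\|G\|_*$ says that the rows are summable and that entries linking different objects are $O(1/N)$.

\section{Main Results}\label{sec:main}

\subsection{Drift and Refinement Terms}

The drift is $f(x)=\sum_a\beta_a(x)\ell_a$, and $\phi(x,t)$ denotes the solution of $\dot\phi=f(\phi)$ started at $x$. This flow leaves $\Delta$ invariant. The Taylor expansion of $\calL$ has terms
\[
 \calL_iF(x)=\frac1{(i+1)!}\sum_a\beta_a(x)\,D^{i+1}F(x)[\ell_a^{i+1}],\qquad i\ge0 .
\]
We define $v_0(x,t)=g(\phi(x,t))$ and, for $j\ge1$,
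\[
 v_j(x,t)=\sum_{i=1}^j\int_0^t(\calL_iv_{j-i})\big(\phi(x,t-\tau),\tau\big)\,d\tau .
\]
These functions are smooth wherever the flow is defined, in particular near $\Delta$. Since $\partial_t\phi=D\phi\,f$, they satisfy
\begin{equation}\label{eq:pde}
 \partial_tv_j=\sum_{i=0}^j\calL_iv_{j-i}.
\end{equation}
For $q=1$, $v_0$ is the mean field approximation and $v_1$ is the refinement term of \cite{AG}. Formally, $v_j$ is the coefficient of $h^j$ for a system with $1/h$ copies of each object. We use the expansion at $h=1$.

\subsection{Accuracy on a Finite Horizon}

\begin{theorem}\label{th:finite}
Assume \eqref{A}. There is a constant $C$, depending only on $d$, $|\calS|$ and $\Lambda$, such that for all $x\in\calX$, $t\ge0$ and $m\ge0$,
\[
 \Big|\E_x\,g(X(t))-\sum_{j=0}^mv_j(x,t)\Big|\le 2^q\,m!\,\Big(\frac{Ce^{Ct}}N\Big)^{m+1}.
\]
\end{theorem}

\begin{proof}[Key ideas of the proof]
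The proof is in Section~\ref{sec:proof-finite}. The error is controlled by derivatives of the $v_j$ in the directions $\ell_a$. We expand these derivatives as sums of products of tensors. Every product that contributes to the error is of order $N^{-m-1}$, and the factor $m!$ comes only from counting the products.
\end{proof}

\subsection{Accuracy at All Times and in Steady State}

Models such as caches have conserved quantities, so we formulate stability on an affine slice of $\Delta$.

\medskip\noindent\textbf{Assumption (S).}
There are a subspace $H\subset\R^\calI$ containing all the $\ell_a$, a projection $\Pi$ onto $H$, a point $\pi\in\Delta$ with $f(\pi)=0$, and constants $M\ge1$ and $\gamma>0$, such that $\|\Pi\|_*\le M$ and, with $\calK=\Delta\cap(\pi+H)$ and $J=Df(\pi)$,
\[
 \|\phi(x,t)-\pi\|\le Me^{-\gamma t},\qquad
 \|e^{tJ}u\|\le Me^{-\gamma t}\|u\|\qquad(x\in\calK,\ u\in H,\ t\ge0).
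\]
Here $\|\cdot\|$ is $\|\cdot\|_\infty$. If $N=n$, it may also be $\|\cdot\|_1$ or $\|\cdot\|_2$.
\medskip

This is the counterpart of the exponentially stable attractor of the homogeneous theory \cite{GVH17}, and it concerns the ODE alone. The \emph{default choice} is $H=\{u:\sum_su_{k,s}=0\text{ for all }k\}$, with $\Pi$ subtracting from each $u_{k,\cdot}$ its mean. Then $\calK=\Delta$ and $\|\Pi\|_*\le2$.

\begin{theorem}\label{th:uniform}
Assume \eqref{A} and (S). There is a constant $C$, depending only on $d$, $|\calS|$, $\Lambda$, $M$ and $\gamma$, such that for all $x\in\calX\cap\calK$, $t\ge0$ and $m\ge0$,
\begin{equation}\label{eq:uniform}
 \Big|\E_x\,g(X(t))-\sum_{j=0}^mv_j(x,t)\Big|\le 2^q\,m!\,\Big(\frac CN\Big)^{m+1}.
\end{equation}
The limits $v_j(\infty)=\lim_{t\to\infty}v_j(x,t)$ exist and do not depend on $x\in\calK$. Every stationary distribution $\mu$ supported on $\calX\cap\calK$ satisfies
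\begin{equation}\label{eq:steady}
 \Big|\int g\,d\mu-\sum_{j=0}^mv_j(\infty)\Big|\le 2^q\,m!\,\Big(\frac CN\Big)^{m+1}.
\end{equation}
If $N\ge eC$ and $m=\lfloor N/(eC)\rfloor$, both errors are at most $2^qe^{-N/(eC)}$.
\end{theorem}

\begin{proof}[Key ideas of the proof]
The proof is in Section~\ref{sec:proof-uniform}. We first upgrade the decay of $e^{tJ}\Pi$ to the norm $\|\cdot\|_*$. We then treat the linearization along any trajectory as an integrable perturbation of $J$. This makes every product in the previous expansion integrable in time.
\end{proof}

No relation between $n$ and $N$ is required. On a network with $n\gg e^N$, one expects some neighborhoods to be far from their mean field behavior at any given time. The proof never takes a union bound over the objects, so such neighborhoods do no harm.

\subsection{Optimality}

\begin{theorem}\label{th:lower}
There is a family of models with $|\calS|=2$, $d=2$ and $N=n\ge3$ that satisfies \eqref{A} and (S) with constants independent of $n$, and has the following property. For $g(x)=x_{1,1}$ and for all $n$ and $m$, the left side of \eqref{eq:steady} is at least $50^{-n}$ for some stationary distribution. In particular, for every $m$ and for $n=m+3$, it is at least $m!\,(50^{-3}/n)^{m+1}$.
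\end{theorem}

\begin{proof}[Key ideas of the proof]
The proof is in Section~\ref{sec:proof-lower}. The chain conserves a parity that the limits $v_j(\infty)$ do not see.
\end{proof}

Hence, in the worst case, the best accuracy of the expansion is $e^{-\Theta(N)}$, and the best constant at order $m$ is $m!$ up to a factor exponential in $m$. The same holds for \eqref{eq:uniform}, since it implies \eqref{eq:steady}.

\subsection{Numerical Complexity}

The refinements can be computed from an ODE for cumulants, in the spirit of \cite{vK}. Let $w(\eta,h,t)$ be a formal power series in $\eta\in\R^\calI$ and $h$, with $w(\eta,h,0)=\eta\cdot x$ and
\begin{equation}\label{eq:cumulant}
 \partial_tw=\sum_ar_a\big(e^{\eta\cdot\ell_a}-1\big)\sum_{\sigma}\prod_{B\in\sigma}h^{|B|-1}\partial_Bw .
\end{equation}
Here $\sigma$ ranges over the partitions of $I_a$ and $\partial_B=\prod_{z\in B}\partial/\partial\eta_z$.

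\begin{proposition}\label{prop:complexity}
The coefficients of $w$ of total degree at most $m+1$ in $(\eta,h)$ solve a closed ODE with at most $(n|\calS|+2)^{m+1}$ variables, whose solution exists for all $t\ge0$ when $x\in\Delta$. For $g(x)=x_z$, the coefficient of $h^j\eta_z$ is $v_j(x,t)$.
\end{proposition}

The proof is in Section~\ref{sec:proof-complexity}. An error $O(1/n^3)$ thus needs $O(n^3)$ variables, where \cite{AG} anticipated $O(n^4)$. Only small values of $m$ are practical for large $n$, so the exponential bound describes the reach of the expansion and does not give a fast algorithm.

\section{Applications}\label{sec:appli}

We now verify \eqref{A} and (S) for three models. We fix $\kappa\in(0,1]$, and all constants in this section depend only on $\kappa$ and $|\calS|$. In each model, a fixed point $\pi$ exists by Brouwer's theorem, because the flow preserves a compact convex set.

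We use a standard fact about $\dot u=A(t)u$ when $A(t)$ has nonnegative off-diagonal entries. Let $c$ be a positive vector. If $A(t)c\le-\gamma c$, then $\max_i|u_i|/c_i$ decays at rate $\gamma$. If $c^\top A(t)\le-\gamma c^\top$, then $\sum_ic_i|u_i|$ does.

\subsection{A Cache Replacement Algorithm}

In the list-based RANDOM policy of \cite{GVH15}, the state of an object is its list $s\in\{0,\dots,L\}$, where $0$ means outside the cache. List $s$ holds $n_s$ objects. An object $k$ in list $s-1$ and an object $l$ in list $s$ swap at rate $\lambda_k/n_s$.

\begin{proposition}
If $\kappa\le\lambda_k\le1/\kappa$ for all $k$ and $n_s\ge\kappa n$ for all $s\ge0$, then \eqref{A} and (S) hold with $N=n$ and $\calK=\{x\in\Delta:\sum_kx_{k,s}=n_s\text{ for all }s\}$.
\end{proposition}

\begin{proof}
Each pair interacts at total rate at most $2L/(\kappa^2n)$, which gives \eqref{A}. Let $H$ consist of the arrays with zero row and column sums, and let $\Pi_{(k,s),(l,s')}=(\delta_{kl}-1/n)(\delta_{ss'}-1/|\calS|)$. Then $\|\Pi\|_*\le6$.

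Along a solution $x(t)$ in $\calK$, each $x_{k,\cdot}$ is the law of a birth--death chain. It moves up at rate $\lambda_k$, and down from $s$ at rate $\sum_l\lambda_lx_{l,s-1}/n_s$. These rates lie in $[\kappa^2,\kappa^{-2}]$, so all coordinates are at least some $c>0$ for $t\ge1$. In particular $\pi\ge c$. By detailed balance, $\lambda_k\pi_{k,s-1}/\pi_{k,s}$ does not depend on $k$.

We use the relative entropy, as is classical for reversible reactions \cite{HJ}. For $t\ge1$, set $\psi_z=\log(x_z/\pi_z)$, $V=\sum_zx_z\psi_z$ and $\xi_{k,s}=\psi_{k,s}-\psi_{k,s-1}$, and let $\bar\xi_s$ be the mean of $\xi_{k,s}$ over $k$. The fluxes $F_{kls}=\lambda_kx_{k,s-1}x_{l,s}/n_s$ are at least $\kappa c^2/n$ and satisfy $\log(F_{kls}/F_{lks})=\xi_{l,s}-\xi_{k,s}$. Hence
\[
 \dot V=-\frac12\sum_{k,l}\sum_{s\ge1}(F_{kls}-F_{lks})\log\frac{F_{kls}}{F_{lks}}
 \le-\kappa c^2\sum_k\sum_{s\ge1}(\xi_{k,s}-\bar\xi_s)^2
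 \le-\frac{\kappa c^2}{L^2}\sum_z\tilde\psi_z^2,
\]
where $\tilde\psi_{k,s}=\sum_{s'=1}^s(\xi_{k,s'}-\bar\xi_{s'})$.

The array $\psi-\tilde\psi$ is a function of $k$ plus a function of $s$, so it is orthogonal to $u=x-\pi\in H$. Thus $Z:=\sum u_z\psi_z=\sum u_z\tilde\psi_z$. Since $Z\ge\sum u_z^2$, the Cauchy--Schwarz inequality gives $Z\le\sum\tilde\psi_z^2$. Also $V\le Z$, because $Z-V$ is a sum of relative entropies. Therefore $\dot V\le-\kappa c^2L^{-2}V$.

Finally, $\frac12\sum u_z^2\le V\le c^{-1}\sum u_z^2$. On the interval $[0,1]$ we use that $f$ is Lipschitz in $\|\cdot\|_2$, since $Df$ has bounded row and column sums. This gives $\|\phi(x,t)-\pi\|_2\le Me^{-\gamma t}\|x-\pi\|_2$ on $\calK$. As $\pi>0$, we can differentiate at $\pi$ in any direction of $H$, which gives the bound on $e^{tJ}$.
\end{proof}

\subsection{A Load Balancing Algorithm}

In the two-choice model, server $k$ has speed $\mu_k$ and a buffer of size $L$. Jobs arrive at rate $\lambda n$, sample two servers uniformly with replacement, and join the shorter queue if it is not full. Ties are broken at random. We treat a job that samples one server twice as a unilateral transition. In \cite{AG} it is written as a pair, which gives the same chain and changes the drift by $O(1/n)$.

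\begin{proposition}
If $\kappa\le\mu_k\le1/\kappa$ for all $k$ and $\lambda\le1/\kappa$, then \eqref{A} and (S) hold with $N=n$ and the default choice of $H$.
\end{proposition}

\begin{proof}
Unilateral rates are $O(1)$ and pairwise rates are $O(1/n)$, which gives \eqref{A}. In the variables $y_{k,s}=\sum_{s'\ge s}x_{k,s'}$, with $y_{k,0}=1$ and $y_{k,L+1}=0$, the ODE is
\[
 \dot y_{k,s}=\frac\lambda n(y_{k,s-1}-y_{k,s})\Big(1+\sum_{l\ne k}(y_{l,s-1}+y_{l,s})\Big)-\mu_k(y_{k,s}-y_{k,s+1}),\qquad1\le s\le L.
\]
Its Jacobian has nonnegative off-diagonal entries on $\Delta$. The arrival terms sum over $k$ to $F(y_{\cdot,s-1})-F(y_{\cdot,s})$, where $F(y)=\frac\lambda n(\sum_ky_k+\sum_{k\ne l}y_ky_l)$ has partial derivatives in $[0,2\lambda]$.

Following \cite{Mitz}, we use a weighted $\ell^1$ norm. Let $\rho=\kappa^2/4$, $c_0=0$ and $c_s=\rho+\dots+\rho^s\le1$. The derivative of $\sum_{l,s'}c_{s'}\dot y_{l,s'}$ with respect to $y_{k,s}$ is at most
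\[
 2\lambda\rho^{s+1}-\kappa\rho^s\le-\tfrac12\kappa\rho^Lc_s .
\]
The difference of two solutions solves a linear equation whose matrix is an average of Jacobians. So this difference, and the solutions of the linearized equation, decay exponentially in a norm equivalent to $\|\cdot\|_1$.
\end{proof}

\subsection{An Epidemic on a Network}

Each object is susceptible or infected. Object $k$ recovers at rate $\mu_k$, is infected from outside at rate $\nu_k$, and is infected by an infected object $l\ne k$ at rate $\omega_{kl}$. We set $\omega_{kk}=0$.

\begin{proposition}
Suppose that $\mu_k\le1/\kappa$, $\kappa\le\nu_k\le1/\kappa$, $\sum_l(\omega_{kl}+\omega_{lk})\le1/\kappa$ and $\omega_{kl}\le1/(\kappa N)$ for all $k,l$. Then \eqref{A} and (S) hold with the default choice of $H$, for any $n$ and $N$.
\end{proposition}

\begin{proof}
Condition \eqref{A} holds with $\Lambda=3/\kappa$. We identify a point of $\Delta$ with its vector $y$ of infection probabilities, so that $\dot y_k=(1-y_k)(\nu+\omega y)_k-\mu_ky_k$. The fixed point satisfies $(\nu+\mu+\omega\pi)_k\pi_k=(\nu+\omega\pi)_k$, hence $\pi_k\ge\kappa^2/3$. The difference $u=y-\pi$ solves $\dot u=A(y)u$, where
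\[
 (A(y)u)_k=(1-y_k)(\omega u)_k-(\nu+\mu+\omega\pi)_k\,u_k ,
\]
and the Jacobian at $\pi$ is $A(\pi)$. Since $(A(y)\pi)_k=-\nu_k-y_k(\omega\pi)_k\le-\kappa\pi_k$, both bounds of (S) hold in $\|\cdot\|_\infty$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first reduce the error to derivatives of the refinement terms. We then prove the theorems, using Lemmas~\ref{lem:derivatives} and~\ref{lem:majorant} of the appendix.

\subsection{Notation}

Absolute values and inequalities between vectors, matrices or tensors are entrywise. The letter $K$ denotes a constant that may change from line to line. It depends only on $d$, $|\calS|$, $\Lambda$ and, when they are present, on $M$, $\gamma$ and the number $\alpha$ below.

The norm $\|\cdot\|_*$ is submultiplicative. Indeed $\row$ is, and separating the intermediate indices that belong to object $l$ from the others gives $\off(GG')\le\row(G)\off(G')+\off(G)\row(G')$. Let $W_{z,z'}=\sum_{a:A_a\supseteq\{o(z),o(z')\}}r_a$. The entries of $\ell_a$ lie in $[-1,1]$ and vanish outside the objects of $A_a$. So, for $x,y\in\Delta$,
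\begin{equation}\label{eq:W}
 \|W\|_*\le(d+1)|\calS|\Lambda,\qquad|Df(x)|\le W,\qquad|Df(x)-Df(y)|\le d\,\|x-y\|_\infty W .
\end{equation}

For Theorem~\ref{th:finite} we set $\calK=\Delta$ and $\Pi=\mathrm{Id}$. For Theorem~\ref{th:uniform} they are given by (S). In both cases $\calK$ is convex and invariant for the flow and for the chain, and $\Pi\ell_a=\ell_a$. Given $\Gamma\ge1$ and $\alpha>0$, a \emph{$(\Gamma,\alpha)$-majorant on $[0,t]$} is a continuous matrix function $G$ such that
\[
 |D\phi(x,\tau)\Pi|\le G(\tau)\quad\text{and}\quad\|G(\tau)\|_*\le\Gamma e^{-\alpha\tau}\qquad\text{for all }x\in\calK\text{ and }\tau\in[0,t].
\]
Note that $G$ does not depend on $x$. Finally, we set
\[
 \varepsilon_{j,p}(t)=\sum_ar_a\sup_{x\in\calK}\frac1{p!}\big|D^pv_j(x,t)[\ell_a^p]\big| .
\]

\subsection{Comparison of the Generators}

\begin{lemma}\label{lem:generator}
If there is a $(\Gamma,\alpha)$-majorant on $[0,t]$, then for $x\in\calX\cap\calK$ and $m\ge0$,
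\[
 \Big|\E_x\,g(X(t))-\sum_{j=0}^mv_j(x,t)\Big|
 \le\sum_{j=0}^m\int_0^t\varepsilon_{j,m+2-j}(\tau)\,d\tau
 \le2^q\,m!\,\Big(\frac{K\Gamma^8}N\Big)^{m+1}.
\]
\end{lemma}

\begin{proof}
Let $V=\sum_{j\le m}v_j$, so that $V(\cdot,0)=g$. Dynkin's formula gives
\[
 \E_x\,g(X(t))-V(x,t)=\int_0^t\E_x\big[(\calL V-\partial_tV)(X(\tau),t-\tau)\big]d\tau .
\]
By \eqref{eq:pde},
\[
 \calL V-\partial_tV=\sum_{j=0}^m\Big(\calL-\sum_{i=0}^{m-j}\calL_i\Big)v_j .
\]
Let $y\in\calX\cap\calK$. If $\beta_a(y)>0$, then $\beta_a(y)=r_a$ and the segment from $y$ to $y+\ell_a$ lies in $\calK$. Taylor's formula on these segments bounds the $j$-th term at $y$ by $\varepsilon_{j,m+2-j}$. This is the first inequality.

By Lemma~\ref{lem:derivatives}, $\varepsilon_{j,m+2-j}(\tau)\le2^qj!\,(K\Gamma^4)^{m+2}N^{-m-1}e^{-\alpha\tau/2}$. The second inequality follows, since $\sum_{j\le m}j!\le2\,m!$ and $m+2\le2(m+1)$.
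\end{proof}

\subsection{Proof of Theorem~\ref{th:finite} (Finite Horizon)}\label{sec:proof-finite}

By \eqref{eq:W} and the variational equation, $|D\phi(x,\tau)|\le e^{\tau W}$ on $\Delta$. For $\tau\le t$ we have $\|e^{\tau W}\|_*\le e^{K\tau}\le e^{(K+1)t}e^{-\tau}$. We apply Lemma~\ref{lem:generator} with $\Gamma=e^{(K+1)t}$ and $\alpha=1$. \qed

\subsection{Proof of Theorem~\ref{th:uniform} (All Times)}\label{sec:proof-uniform}

Lemma~\ref{lem:majorant} gives a majorant whose constants do not depend on $t$, so Lemma~\ref{lem:generator} gives \eqref{eq:uniform}.

By \eqref{eq:pde}, $|\partial_tv_j(x,t)|\le\sum_{i\le j}\varepsilon_{j-i,i+1}(t)$ on $\calK$. This decays exponentially by Lemma~\ref{lem:derivatives}, so $v_j(x,t)$ converges. If $x,y\in\calK$, then $\Pi(x-y)=x-y$ and the segment between them lies in $\calK$. The second bound of Lemma~\ref{lem:derivatives} then shows that $v_j(x,t)-v_j(y,t)\to0$. We obtain \eqref{eq:steady} by averaging over $x\sim\mu$ in \eqref{eq:uniform} and letting $t\to\infty$.

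For $N\ge eC$ and $m=\lfloor N/(eC)\rfloor$, we have $m!\,(C/N)^{m+1}\le(mC/N)^m\,C/N\le e^{-m-1}\le e^{-N/(eC)}$. \qed

\subsection{Proof of Theorem~\ref{th:lower} (Optimality)}\label{sec:proof-lower}

Let $\calS=\{0,1\}$, $\theta=0.49$ and $\delta=1-2\theta=1/50$. Each unordered pair of objects jumps from $(0,0)$ to $(1,1)$ at rate $\theta^2/n$, and back at rate $(1-\theta)^2/n$. Then \eqref{A} holds with $\Lambda=1$. In the variables $u_k=x_{k,1}-\theta$, the ODE is
\[
 \dot u_k=-\frac1n\sum_{l\ne k}\big(\theta(1-\theta)(u_k+u_l)+\delta u_ku_l\big).
\]
Since $|u_l|\le1$ and $\sum_k\sum_{l\ne k}u_k(u_k+u_l)\ge(n-2)\sum_ku_k^2$, we get for $n\ge3$
\[
 \sum_ku_k\dot u_k\le-\frac{0.24(n-2)-0.02(n-1)}n\sum_ku_k^2\le-\frac1{15}\sum_ku_k^2 .
\]
The same bound holds for the linearized equation. So (S) holds in $\|\cdot\|_2$ with the default choice of $H$.

The product of Bernoulli$(\theta)$ laws satisfies detailed balance, and the parity of $\sum_kS_k$ is conserved. Conditioning on this parity gives two stationary distributions. Under them, $\Prob(S_1=1)$ equals
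\[
 \theta\,\frac{1-\delta^{n-1}}{1+\delta^n}\qquad\text{and}\qquad\theta\,\frac{1+\delta^{n-1}}{1-\delta^n}.
\]
These numbers differ by at least $2\theta\delta^{n-1}$. One of them is therefore at distance at least $\theta\delta^{n-1}\ge50^{-n}$ from $\sum_{j\le m}v_j(\infty)$. For $n=m+3$, we use $m!\le n^{m+1}$ and $m+3\le3(m+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:complexity}}\label{sec:proof-complexity}

In \eqref{eq:cumulant}, the operator $h^{|B|-1}\partial_B$ lowers the total degree by one, and $e^{\eta\cdot\ell_a}-1$ vanishes at $\eta=0$. So $w$ vanishes at $\eta=0$, and its part of degree one is $\eta\cdot\phi(x,t)$. Each part of higher degree solves a linear ODE forced by the parts of lower degree. This proves the first claim.

The series $U(\xi,\tau)=w(h\xi,h,\tau)/h-\xi\cdot\phi(x,\tau)$ is divisible by $h$, and its coefficients are polynomials in $\xi$. We can thus define $\mathcal E_\tau F=(e^{U(\nabla,\tau)}F)(\phi(x,\tau))$ for smooth $F$. Each coefficient of this series in $h$ is a differential operator of finite order evaluated at $\phi(x,\tau)$.

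Let $\calL^h=\sum_ih^i\calL_i$. For $F(y)=e^{\xi\cdot y}$, we have $\mathcal E_\tau F=e^{w(h\xi,h,\tau)/h}$ and
\[
 \mathcal E_\tau\calL^hF=\frac1h\sum_a\big(e^{h\xi\cdot\ell_a}-1\big)\,\beta_a(\partial_\xi)\,e^{w(h\xi,h,\tau)/h}.
\]
By Fa\`a di Bruno's formula and \eqref{eq:cumulant}, this equals $\partial_\tau\mathcal E_\tau F$. A differential operator at a point is determined by its values on exponentials, so $\partial_\tau\mathcal E_\tau=\mathcal E_\tau\calL^h$ on all smooth functions.

By \eqref{eq:pde}, the series $V=\sum_jh^jv_j$ satisfies $\partial_tV=\calL^hV$. Hence $\mathcal E_\tau V(\cdot,t-\tau)$ does not depend on $\tau$, and $V(x,t)=\mathcal E_tg$. For $g(x)=x_z$, the right side is $\partial_{\eta_z}w(0,h,t)$. \qed

\section{Conclusion}\label{sec:conclusion}

Under the rate bound \eqref{A}, each refinement of the mean field approximation of a heterogeneous system gains a factor $1/N$. If the ODE also satisfies (S), the error after $m$ refinements is at most of order $m!\,(C/N)^{m+1}$ at all times and in steady state, and the growth of this bound with $m$ is optimal.

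Two cases are not covered by our uniform bound. One is an ODE with several attractors. The other is a family of systems whose stability constants degenerate. In particular, our verification for caches excludes Zipf popularities, for which the steady-state question of \cite{AG} is not settled here.

\appendix
\section{Technical Lemmas}

\subsection{A Norm for Tensors}

A tensor with $p$ \emph{legs} is an array $T=(T_{\mathbf z})_{\mathbf z\in\calI^p}$, which we also view as a $p$-linear form. Let $\sigma$ be a partition of the legs into $|\sigma|$ blocks. We write $\mathbf z\sim\sigma$ if legs in the same block carry the same object. Different blocks may also carry the same object. We set
\[
 \Sigma_\sigma(T)=\sum_{\mathbf z\sim\sigma}|T_{\mathbf z}|,\qquad
 \|T\|_\sharp=\max_\sigma N^{p-|\sigma|}\,\Sigma_\sigma(T).
\]
For $p=0$ this is the absolute value. A bound on $\|T\|_\sharp$ says that each imposed equality between objects costs a factor $1/N$.

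We use two operations. The first multiplies one leg by a matrix $G$, that is, $(TG)_{\dots z'\dots}=\sum_zT_{\dots z\dots}G_{z,z'}$. The second removes $i+1$ chosen legs, indexed by $\mathbf z'$, keeps the others, indexed by $\mathbf z$, and creates $b$ new legs, indexed by $\mathbf z''$:
\[
 (V_{i,b}T)_{\mathbf z,\mathbf z''}=\sum_ar_a\,\mathbf 1_{\{\mathbf z''\text{ consists of $b$ distinct elements of }I_a\}}\sum_{\mathbf z'\in(A_a\times\calS)^{i+1}}|T_{\mathbf z,\mathbf z'}| .
\]
The constants in the next lemma do not depend on the number of legs that are left untouched.

\begin{lemma}\label{lem:tensor}
We have $\|TG\|_\sharp\le\|G\|_*\|T\|_\sharp$ and $\|V_{i,b}T\|_\sharp\le\Lambda d^{\,i+1+b}N^{-i}\|T\|_\sharp$.
\end{lemma}

\begin{proof}
For the first bound, fix $\sigma$. If the multiplied leg is alone in its block, then $\Sigma_\sigma(TG)\le\row(G)\Sigma_\sigma(T)$. Otherwise the rest of its block carries an object $l$, and $\sum_s|G_{z,(l,s)}|\le\row(G)\mathbf 1_{\{o(z)=l\}}+\off(G)$. Let $\sigma^+$ be obtained from $\sigma$ by isolating this leg. Since $|\sigma^+|=|\sigma|+1$,
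\[
 \Sigma_\sigma(TG)\le\row(G)\Sigma_\sigma(T)+\off(G)\Sigma_{\sigma^+}(T)\le\|G\|_*N^{|\sigma|-p}\|T\|_\sharp .
\]

For the second bound, fix a partition $\sigma'$ of the $p'=p-i-1+b$ legs of $V_{i,b}T$. The new legs carry distinct objects, so $\Sigma_{\sigma'}$ vanishes if two of them share a block. Otherwise, let $\sigma_0$ be the restriction of $\sigma'$ to the kept legs. Call a block of $\sigma_0$ \emph{marked} if $\sigma'$ joins a new leg to it, and let $e$ be the number of marked blocks. Then $|\sigma'|=|\sigma_0|+b-e$.

Given $a$ and $\mathbf z\sim\sigma_0$, there are at most $d^{\,b-e}$ choices of $\mathbf z''$. There is none unless the objects of the marked blocks belong to $A_a$. Therefore
\[
 \Sigma_{\sigma'}(V_{i,b}T)\le d^{\,b-e}\sum_{\mathbf z\sim\sigma_0}\sum_{\mathbf z'}|T_{\mathbf z,\mathbf z'}|\sum_{a:\,A_a\supseteq B}r_a,
\]
where $B$ is the set of objects carried by the $i+1$ removed legs and the $e$ marked blocks.

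We split the sum according to the pattern of equalities among these $i+1+e$ objects. Only patterns with $c\le d$ classes contribute, and there are at most $d^{\,i+1+e}$ of them. For such a pattern, the sum over $a$ is at most $\Lambda N^{1-c}$ by \eqref{A}. Moreover $(\mathbf z,\mathbf z')\sim\sigma$, where $\sigma$ is a partition with $|\sigma_0|-e+c$ blocks determined by the pattern. So the pattern contributes at most
\[
 d^{\,b-e}\Lambda N^{1-c}N^{|\sigma_0|-e+c-p}\|T\|_\sharp=d^{\,b-e}\Lambda N^{-i}N^{|\sigma'|-p'}\|T\|_\sharp .
\]
Summing over the patterns proves the claim.
\end{proof}

\subsection{Bounds for Derivatives of the Refinement Terms}

\begin{lemma}\label{lem:derivatives}
Suppose that there is a $(\Gamma,\alpha)$-majorant on $[0,t]$. Then for all $j\ge0$, $p\ge1$, $x\in\calK$ and $u\in\R^\calI$,
\begin{align*}
 \varepsilon_{j,p}(t)&\le2^qj!\,(K\Gamma^4)^{j+p}N^{1-j-p}e^{-\alpha t/2},\\
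 |Dv_j(x,t)[\Pi u]|&\le2^qj!\,(K\Gamma^4)^{j+1}N^{-j}e^{-\alpha t/2}\|u\|_\infty .
\end{align*}
\end{lemma}

\begin{proof}
We construct a tensor $\bar T\ge0$ with $p$ legs, independent of $x\in\calK$, such that for all $u$
\begin{equation}\label{eq:Tbar}
 \frac1{p!}\big|D^pv_j(x,t)[(\Pi u)^p]\big|\le\bar T[|u|^p],\qquad
 \|\bar T\|_\sharp\le2^qj!\,(K\Gamma^4)^{j+p}N^{-j}e^{-\alpha t/2}.
\end{equation}
The case $p=1$ gives the second claim. Taking $u=\ell_a$ gives $\varepsilon_{j,p}(t)\le V_{p-1,0}\bar T\le\Lambda d^pN^{1-p}\|\bar T\|_\sharp$, which is the first.

\medskip\noindent\textbf{Step 1: a triangular system.}
Fix $x\in\calK$ and set $x_\tau=\phi(x,\tau)$. Define
\[
 \Phi(\tau',\tau)=D\phi(x_\tau,\tau'-\tau),\qquad
 \psi_{j,p}(u,\tau)=\frac1{p!}D^pv_j(x_\tau,t-\tau)[u^p],\qquad
 \beta_{a,b}(\tau)=\frac1{b!}D^b\beta_a(x_\tau),
\]
and, for a function $\psi$ of $u$,
\[
 \calD_{i,b}\psi(u)=\frac1{(i+1)!}\sum_a\beta_{a,b}(\tau)[u^b]\;D^{i+1}\psi(u)[\ell_a^{i+1}].
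\]
We differentiate $v_j(x_\tau+u,t-\tau)$ in $\tau$ and use \eqref{eq:pde}. In the variable $u$, the operator $\calL_i$ acts as $\sum_{b=0}^d\calD_{i,b}$, and the term coming from $\dot x_\tau=f(x_\tau)$ cancels $\calD_{0,0}$. The terms of degree $p$ in $u$ give
\begin{equation}\label{eq:system}
 -\partial_\tau\psi_{j,p}=\calD_{0,1}\psi_{j,p}+\sum_{(i,b)}\calD_{i,b}\,\psi_{j-i,\,p+i+1-b},
\end{equation}
where $0\le i\le j$, $0\le b\le\min(d,p)$ and $2i+b\ge2$. At $\tau=t$, we have $\psi_{0,p}=D^pg(x_t)[u^p]/p!$ and $\psi_{j,p}=0$ for $j\ge1$.

Since $\calD_{0,1}\psi=D\psi[Df(x_\tau)u]$, the solutions of $-\partial_\tau\psi=\calD_{0,1}\psi$ satisfy $\psi(u,\tau)=\psi(\Phi(\tau',\tau)u,\tau')$ for $\tau\le\tau'$. In each term of the sum in \eqref{eq:system}, the quantity $3j+p$ is lowered by $2i+b-1\ge1$. Iterating Duhamel's formula therefore stops after at most $3j+p$ steps.

\medskip\noindent\textbf{Step 2: histories.}
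If $\psi(u)=T[u,\dots,u]$, then $D^{i+1}\psi(u)[\ell^{i+1}]/(i+1)!$ is the sum, over all sets of $i+1$ legs, of $T$ evaluated at $\ell$ on these legs and at $u$ on the others. So the iteration writes $\psi_{j,p}(\cdot,0)$ as a finite sum of time integrals of tensors, each built by the following procedure, which we call a \emph{history}.
\begin{itemize}
\item Choose $p_0\in\{1,\dots,q\}$, $R\le3j+p$ and times $t=\tau_0\ge\tau_1\ge\dots\ge\tau_R\ge\tau_{R+1}=0$. Start at time $\tau_0$ from the tensor $D^{p_0}g(x_t)/p_0!$.
\item Between $\tau_\nu$ and $\tau_{\nu+1}$, multiply every leg by $\Phi(\tau_\nu,\tau_{\nu+1})$. Let $p_\nu$ be the number of legs in this interval.
\item At time $\tau_\nu$, for $1\le\nu\le R$, choose a type $(i_\nu,b_\nu)$ with $b_\nu\le d$ and $2i_\nu+b_\nu\ge2$, and a set of $i_\nu+1$ legs. Evaluate these legs at $\ell_a$, take the tensor product with $\beta_{a,b_\nu}(\tau_\nu)$, and sum over $a$.
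\end{itemize}
The choices are constrained by $\sum_\nu i_\nu=j$ and $p_R=p$. We have $p_{\nu-1}\ge i_\nu+1$ and $p_{\nu-1}-p_\nu=i_\nu+1-b_\nu\le2i_\nu$. Hence
\[
 1\le p_\nu\le2j+p\qquad(0\le\nu\le R).
\]
Every leg is either removed or present at time $0$, so a history has $j+R+p\le4(j+p)$ legs in all.

\medskip\noindent\textbf{Step 3: the size of one history.}
Multiplying a leg by a matrix commutes with operations on the other legs. We may thus apply all the matrices of a leg at the moment it is created. If it is created at $\tau'$ and removed at $\tau$, with $\tau=0$ for a final leg, their product is $\Phi(\tau',\tau)$. In this way each leg costs one factor $\Gamma$, however many intervals it crosses.

A removed leg is evaluated at $\ell_a=\Pi\ell_a$, and a final leg is evaluated at $\Pi u$. So we may replace $\Phi(\tau',\tau)$ by $\Phi(\tau',\tau)\Pi$, which is dominated by $G(\tau'-\tau)$ because $x_\tau\in\calK$.

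The entries of $\beta_{a,b}$ lie in $[0,r_a]$, and they vanish unless the indices are distinct elements of $I_a$. So the operation at $\tau_\nu$ is dominated by $V_{i_\nu,b_\nu}$. The initial tensor is dominated by its value at the all-ones vector. That tensor has norm $\binom q{p_0}$, since the objects in $g$ are distinct.

Let $\delta_\nu=\tau_\nu-\tau_{\nu+1}$. The lifetimes of the legs add up to $\sum_{\nu=0}^Rp_\nu\delta_\nu$. By Lemma~\ref{lem:tensor}, the history is dominated by a tensor that does not depend on $x$ and has norm at most
\begin{equation}\label{eq:history}
 \binom q{p_0}\,\Gamma^{4(j+p)}\,\Lambda^Rd^{\,j+(d+1)R}\,N^{-j}\exp\Big(-\alpha\sum_{\nu=0}^Rp_\nu\delta_\nu\Big).
\end{equation}

\medskip\noindent\textbf{Step 4: summation.}
Let $\bar T$ be the sum and time integral of these dominating tensors. It satisfies the first part of \eqref{eq:Tbar}. Fix $p_0$, $R$ and the types. Since $\sum_\nu\delta_\nu=t$ and $p_\nu\ge1$,
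\[
 \sum_{\nu=0}^Rp_\nu\delta_\nu\ge\frac t2+\frac12\sum_{\nu<R}p_\nu\delta_\nu .
\]
The exponential in \eqref{eq:history} thus has time integral at most $e^{-\alpha t/2}\prod_{\nu<R}2/(\alpha p_\nu)$. The number of choices for the removed legs is
\[
 \prod_{\nu=1}^R\binom{p_{\nu-1}}{i_\nu+1}\le(2j+p)^j\prod_{\nu<R}p_\nu\le j!\,e^{2j+p}\prod_{\nu<R}p_\nu .
\]
The factors $p_\nu$ cancel between these two bounds. There are at most $2^{j+R}(d+1)^R$ sequences of types. Summing over $R\le3j+p$ and over $p_0$ gives the second part of \eqref{eq:Tbar}.
\end{proof}

\subsection{A Majorant for the Derivative of $\phi$}

\begin{lemma}\label{lem:majorant}
Assume \eqref{A} and (S). There are $\Gamma\ge1$ and $\alpha>0$, depending only on $d$, $|\calS|$, $\Lambda$, $M$ and $\gamma$, and a function $G$ that is a $(\Gamma,\alpha)$-majorant on $[0,t]$ for every $t$.
\end{lemma}

\begin{proof}
We write $\|\cdot\|$ for the norm in (S). The drift $f$ and the matrices $Df(x)$ take their values in $H$. Hence $E(t)=e^{tJ}\Pi$ satisfies $E(t+t')=E(t)E(t')$.

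\medskip\noindent\textbf{Step 1: decay of $\|E(t)\|_*$.}
We have $\|\Pi u\|\le K\|u\|$. For $\|\cdot\|_\infty$ this follows from $\row(\Pi)\le M$. If $N=n$, the column sums of $|\Pi|$ are also bounded, by $|\calS|M$, which covers the other two norms. By (S), there is a time $t_0\ge1$, depending only on the constants, such that $P=E(t_0)$ satisfies $\|Pu\|\le\frac12\|u\|$ for all $u$. By \eqref{eq:W}, $\|E(t)\|_*\le K$ for $t\le t_0$.

Write $P=P_0+P_1$, where $P_0$ keeps the entries with $o(z)=o(z')$. Each diagonal block of $P$ has operator norm at most $\frac12$. So the entries of $P_0^i$ are at most $2^{-i}$ in absolute value, and $\|P_0^i\|_*\le|\calS|2^{-i}$.

The matrix $|P_1|$ has row sums at most $K$ and entries at most $K/N$. This gives $\|P_1u\|_\infty\le K\|u\|$, through the row sums for $\|\cdot\|_\infty$ and through the entries when $N=n$. Therefore
\[
 \|P_1P^cP_1u\|_\infty\le K2^{-c}\|P_1u\|_\infty\qquad(c\ge0).
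\]
Applied to vectors with $\|u\|_\infty\le1$, this bounds the row sums of $|P_1P^cP_1|$ by $K2^{-c}$. Applied to $u=e_z$, it bounds the entries by $K2^{-c}/N$. So $\|P_1P^cP_1\|_*\le K2^{-c}$.

We expand $(P_0+P_1)^j$ according to the first and last occurrences of $P_1$:
\[
 P^j=P_0^j+\sum_{i+i'=j-1}P_0^iP_1P_0^{i'}+\sum_{i+c+i'=j-2}P_0^i\,(P_1P^cP_1)\,P_0^{i'} .
\]
This gives $\|P^j\|_*\le K(j+1)^22^{-j}$. Hence $\|E(t)\|_*\le Ke^{-\alpha t}$ with $\alpha=\min(\gamma/2,\,1/(2t_0))$.

\medskip\noindent\textbf{Step 2: convergence in the supremum norm.}
Let $x\in\calK$ and $u(t)=\phi(x,t)-\pi$. We claim that $\|u(t)\|_\infty\le Ke^{-\alpha t}$. If the norm in (S) is $\|\cdot\|_\infty$, this is assumed, so let $N=n$.

Set $\rho=f(\pi+u)-Ju\in H$. The entry $\rho_z$ collects the monomials of degree at least two in $u$ of the rates $\beta_a(\pi+u)$ with $o(z)\in A_a$. Each such monomial contains a factor $u_{z'}$ with $o(z')\ne o(z)$, and its other factors, apart from $r_a$, lie in $[-1,1]$. Thus
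\[
 |\rho_z(t)|\le2^d\sum_{z':\,o(z')\ne o(z)}W_{z,z'}|u_{z'}(t)|\le K\|u(t)\|_1\le Ke^{-\gamma t}.
\]
The claim follows from Step 1 and $u(t)=E(t)u(0)+\int_0^tE(t-\tau)\rho(\tau)\,d\tau$.

\medskip\noindent\textbf{Step 3: the majorant.}
The matrix $B(t)=Df(\phi(x,t))-J$ satisfies $B=\Pi B$. By Step 2 and \eqref{eq:W}, $|B(t)|\le K_0e^{-\alpha t}W$ for a constant $K_0$. The matrix $Y(t)=D\phi(x,t)\Pi$ solves
\[
 Y(t)=E(t)+\int_0^tE(t-\tau)B(\tau)Y(\tau)\,d\tau .
\]
Let $G$ be the solution of the linear Volterra equation
\[
 G(t)=|E(t)|+K_0\int_0^te^{-\alpha\tau}\,|E(t-\tau)|\,W\,G(\tau)\,d\tau .
\]
It is continuous and does not depend on $x$. Comparing the Picard iterates of the two equations gives $|Y|\le G$. By Step 1, the function $\chi(t)=e^{\alpha t}\|G(t)\|_*$ satisfies $\chi(t)\le K+K\int_0^te^{-\alpha\tau}\chi(\tau)\,d\tau$. Gr\"onwall's lemma gives $\chi\le Ke^{K/\alpha}=:\Gamma$.
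\end{proof}

\end{document}
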